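# FedSift: Distribution-Free Matrix Completion with Arbitrary Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Side information lets a shared model make personalized predictions for clients who hold very little data. The standard model for this benefit is inductive matrix completion, where the label of an input $x\in\mathbb R^d$ for a client with side information $z\in\mathbb R^k$ is $x^\top M_*z$ and $M_*$ has rank $r$. Known recovery guarantees deteriorate polynomially with the incoherence or anti-concentration parameters of the features and of the unknown factors. We show that accurate prediction needs no such assumption. For arbitrary distributions of $x$ and $z$ with bounded dependence, a polynomial-time federated protocol predicts 99% of all labels to accuracy $\delta$ from $r^2(d+k)\,\mathrm{polylog}(dk/\delta)$ noiseless examples. It uses one example per sampled client and polylogarithmically many rounds, and the server receives only sums. It also tolerates label noise and inexact side information. If the features are not concentrated near a hyperplane, it recovers the whole matrix, with polylogarithmic dependence on how near they come.

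## 1 Introduction

Collins, Diao, Roosta, Ding and Zhang [1] proposed personalizing a federated model through a vector $z$ stored on each device. Their multiplicative model, with linear embeddings, predicts $x^\top UV^\top z$. Learning it is the problem of inductive matrix completion (IMC). For one-hot $x$, they proved that FedAvg learns it from $\tilde O(dk^{3/2}r)$ ratings. This requires well-conditioned, incoherent side information, a warm start, and iterates that remain regular. They left open a learning-theoretic account of the benefit of side information.

Sharper bounds are known for centralized IMC [2–7]. For example, Yang and Ma [7] need $\tilde O(r^2(d+k))$ ratings, multiplied by polynomial factors in the condition number, the incoherence of the features and the incoherence of the factors. These factors can erase the benefit of low rank. A feature that is large for a few clients and small for the rest is enough, and whitening does not repair it (Appendix B).

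Kelner, Li, Liu, Sidford and Tian [8] showed that *without* side information, most of a low-rank matrix can be completed with no incoherence assumption. Their algorithm finds troublesome rows and columns by observing each one many times. With general features, no row or column need ever be seen twice. We ask whether low rank alone makes arbitrary side information efficiently usable, and show that it does. Our contributions are:

- **A distribution-free guarantee.** We predict all but a small fraction of labels from $\tilde O(r^2(d+k))$ examples, for any two feature distributions with finite second moments. We need no incoherence, condition number, norm bound on $M_*$ or warm start. Clients may have different input distributions. To our knowledge, this is the first efficient high-accuracy guarantee with $o(dk)$ examples in this generality, even for $r=1$.
- **Full recovery with exponentially weaker conditioning requirements.** Under a small-ball condition at scale $\nu$, we recover all of $M_*$ at a cost of $\mathrm{polylog}(1/\nu)$. We give an isotropic instance on which our protocol uses $\tilde O(d)$ examples and nuclear norm minimization needs $\Omega(d^2)$.
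- **A federated protocol.** Each sampled client uses one example, the server sees only sums, and the number of rounds is polylogarithmic.

**Notations.** We write $n=d+k$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The row space of $X$ is $\mathrm{row}(X)$, and $[X]_r$ is a best rank-$r$ approximation. The pseudoinverse of $\Sigma^{1/2}$ is $\Sigma^{\dagger/2}$. The letters $C,C_0,C_1$ denote absolute constants.

## 2 FedSift

A random client draws a random example and obtains a triple $(x,z,y)$. Let $P$ and $Q$ be the laws of $x\in\mathbb R^d$ and $z\in\mathbb R^k$. They are unknown and have finite second moments. An expectation without a subscript refers to the joint law.

**Assumption 2.1 (Labels).** We have $y=x^\top M_*z+\varphi(x,z)+\xi$, where $\mathrm{rank}(M_*)\le r$, $\mathbb E[\xi\mid x,z]=0$ and $\mathbb E[\xi^2\mid x,z]\le\sigma^2$. Labels are scaled so that $\mathbb E(x^\top M_*z)^2\le1$.

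**Assumption 2.2 (Heterogeneity).** The law of $(x,z)$ has a density with respect to $P\otimes Q$ with values in $[1/\kappa,\kappa]$.

The matrix completion model of [1] has $x$ uniform on $e_1,\dots,e_d$, $z$ uniform on the clients' embeddings, $\kappa=1$ and $\varphi=\xi=0$.

**Remark 2.3 (Weak side information).** The term $\varphi$ is the part of the label that the features do not explain. If a rating matrix has rank $r$ and sampling is uniform, its best bilinear approximation from any features has rank at most $r$. The model therefore covers side information of any quality.

**Algorithm.** In each round the server broadcasts its state. It then receives the sum of the messages of $b$ independently sampled clients, each using one fresh example. The state contains an estimate $\hat M$ and *active sets* $A\subseteq\mathbb R^d$ and $B\subseteq\mathbb R^k$. These sets are described by quadratic inequalities that clients check locally. Each epoch has three steps.

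1. *Whiten.* Compute coordinates adapted to the active inputs and the active side information.
2. *Sift.* Find the directions in which large residuals concentrate, and deactivate the few features that are large in those directions.
3. *Descend.* Take one gradient step with clipped residuals, adding at most $r$ directions to the row space of $\hat M$.

Appendix C.1 specifies these steps exactly.

## 3 Theoretical Analysis

The formal version of our main result and its proof are in Appendix C.3.

**Theorem 3.1 (Informal).** *Suppose Assumptions 2.1 and 2.2 hold and $\delta\ge C\kappa^2(\mathbb E\varphi^2)^{1/2}$. FedSift runs in polynomial time and uses*
$$\frac{r^2(d+k)}{\varepsilon^2}\Big(1+\frac{\sigma^2}{\delta^2}\Big)\cdot\mathrm{poly}\Big(\kappa,\log\frac{n(1+\sigma)}{\delta\varepsilon p}\Big)$$
*examples. With probability $1-p$, it outputs $\hat M$ such that $\mathbb E[1_{\mathcal G}\,(x^\top(\hat M-M_*)z)^2]\le2\delta^2$ for a set $\mathcal G$ of pairs $(x,z)$ with probability at least $1-3\varepsilon$.*

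Some exceptional set is necessary. With one-hot features and a matrix that has one nonzero entry, $o(dk)$ examples usually miss that entry. The exceptional set disappears under the following small-ball condition [9].

**Definition 3.2 (Spread).** A random vector $w$ is $(\gamma,\nu)$-spread, for $\gamma,\nu\in(0,1]$, if for every $q$,
$$\Pr\big(|q^\top w|\ge\nu\,(\mathbb E(q^\top w)^2)^{1/2}\big)\ge\gamma .$$

Any distribution on the unit ball becomes $(1/2,s/3)$-spread after adding independent $N(0,s^2I)$ noise with $s\le1$. A population of at least $2k$ embeddings, any $k$ of which are linearly independent, is $(1/2,\nu)$-spread for some $\nu>0$.

**Corollary 3.3 (Full recovery).** *Suppose Assumptions 2.1 and 2.2 hold with $\varphi=\xi=0$, and that one of the following holds.*

*(a) Both $x$ and $z$ are $(\gamma,\nu)$-spread.*

*(b) The input $x$ is uniform on $e_1,\dots,e_d$ and independent of $z$. Moreover $M_*=UV^\top$, and both $z$ and $U^\top x$ are $(\gamma,\nu)$-spread.*

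*Then a polynomial-time protocol using $r^2(d+k)\gamma^{-2}\,\mathrm{poly}(\kappa,\log\frac n{\gamma\nu\delta p})$ examples achieves $\mathbb E(x^\top(\hat M-M_*)z)^2\le\delta^2$ with probability $1-4p$.*

**Benefit of side information.** With $M$ clients and no side information, the rating matrix has order $r(d+M)$ free parameters. Theorem 3.1 replaces $M$ by $k$, at the cost of a factor $\tilde O(r)$, for *every* $k$-dimensional embedding that explains the ratings. Thus $\tilde O(r^2(d+k)/M)$ ratings per client suffice on average to predict most ratings, whatever the geometry of the embedding.

**Limitations.** The bound is quadratic in $r$, while the parameter count is linear. The constants and the powers of $\kappa$ and of the logarithm are large. The protocol is not FedAvg, and its messages have up to $n^2$ entries. We make no differential privacy claim.

**Conclusion.** Low rank and bounded heterogeneity suffice to use arbitrary side information efficiently. It remains open whether $r^2$ can be replaced by $r$ in this generality, and whether the noiseless sample size can be made independent of $\delta$.

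## A Related Work

**Inductive matrix completion.** The recovery results [2–7] assume incoherence, or Gaussian features. Generalization and mistake bounds [10, 11] allow general sampling. They depend on a norm or margin of the target, and polynomially on the inverse accuracy.

**Completion without side information.** Optimal bounds are known under incoherence [12]. The closest work to ours is [8], which completes 99% of the rows and columns of any rank-$r$ matrix from $\tilde O(n^{1+o(1)}r)$ entries. We take three ideas from it: discarding heavy rows and columns, measuring progress outside an unknown small set, and using a rank-truncated gradient. For one-hot features our bound has an extra factor $r$ and no factor $n^{o(1)}$ beyond logarithms.

**Outlier removal.** The scores and the trace potential in our sifting step come from robust statistics [13–15]. Our whitening step combines ideas from [16–18]. The new part is the analysis in Lemmas C.7–C.9, which shows that these operations can replace repeated observation of rows and columns.

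## B Toy Example: Whitening and the Nuclear Norm Do Not Suffice

Let $d=k\ge10$ and $\nu=d^{-8}$. Let $s$ equal $\pm\sqrt d$ with probability $1/(2d)$ each, and $0$ otherwise. Put
$$x=\big(\sqrt{1-\nu^2}\,s+\nu g_1,\ g\big),$$
where $(g_1,g)$ is an independent standard Gaussian vector in $\mathbb R\times\mathbb R^{d-1}$. Let $z$ be an independent copy built from $s',g_1',g'$, and let $M_*=e_1e_1^\top$.

Both vectors are isotropic. Each has an independent $N(0,\nu^2I)$ summand, so each is $(1/2,\nu/2)$-spread. Corollary 3.3 therefore recovers $M_*$ to any inverse polynomial accuracy from $d\,\mathrm{polylog}(d)$ examples.

**Proposition B.1.** *Given $N\le d^2/100$ noiseless examples, with probability at least $0.97$ every interpolant $\hat M$ of minimum nuclear norm has $\|\hat M-M_*\|_F\ge1-1/d$.*

*Proof.* With probability at least $0.99$, no example has $ss'\ne0$. Also $\mathbb E[y^2 1_{ss'=0}]\le3\nu^2$. By Markov's inequality and Cauchy–Schwarz, $\sum_j|y_j|\le18N\nu$ with probability at least $0.98$.

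Fix $j$ and condition on the other examples. Choose $W$ with $\|W\|_F=1$ orthogonal to their matrices $gg'^\top$. Since $\|W\|\ge d^{-1/2}$, we have $\Pr(|g^\top Wg'|\le t^2d^{-1/2})\le2t$. Take $t=1/(200N)$. With probability at least $0.99$, each of the $N$ matrices $gg'^\top$ is at distance at least $d^{-4.5}/4$ from the span of the others.

Their dual basis then satisfies $\|W_j\|_*\le4d^5$. The matrix $\sum_jy_jW_j$, placed in the last $d-1$ rows and columns, interpolates the data. Its nuclear norm is at most $72Nd^5\nu\le1/d$. ∎

## C Inductive Matrix Completion with FedSift

### C.1 Further Background

Fix $\delta,\varepsilon,p\in(0,1/2]$ and $1\le r\le n$. The parameters are listed in Table 1.

**Table 1: Parameters.**

| Definition | Role |
|---|---|
| $\ell=\lceil C_1\log(n\kappa(1+\sigma)/(\delta\varepsilon p))\rceil$ | logarithmic factor |
| $\eta=10^{-4}\kappa^{-2}$, $\omega=10^{-7}\kappa^{-4}$ | tolerance, contraction rate |
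| $T=\lceil\omega^{-1}\log(2/\delta)\rceil$, $\delta_t=e^{-\omega t}$ | number of epochs, error scale |
| $\rho=rT$, $v=1+4\sigma^2/\delta^2$ | rank bound, variance bound |
| $\varepsilon_1=\varepsilon/(3\ell^2T)$, $L=n/\varepsilon_1$ | mass removed per round, leverage bound |
| $u=20v/\varepsilon_1$, $\theta=22u$, $a=320\kappa\theta/\eta^2$ | sifting thresholds |
| $\beta=\eta^2/(8\kappa T^2a\rho)$, $K=a\rho/\beta$ | mass lost per epoch in the analysis, clipping parameter |
| $b=\lceil C_0\ell^3KL/u\rceil$ | clients per round |

We choose $C_0$ large and then $C_1$ large. Then $\ell\ge3$, and $bn$, $4K+1$ and $14\ell^2T/p$ are at most $2^\ell$. This is possible because each is polynomial in $\ell$ and $n\kappa(1+\sigma)/(\delta\varepsilon p)$. The definitions also give
$$K\ge a^2\rho^2,\qquad 4\kappa K(T\beta)^2=\frac{\eta^2}2,\qquad \kappa aT\beta\le\frac{\eta^2}2,\qquad T\beta\le\frac\varepsilon r,\qquad \frac v{\sqrt K}\le\frac\eta8. \tag{1}$$

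For sets $S\subseteq\mathbb R^d$ and $S'\subseteq\mathbb R^k$, write
$$\|E\|_{S\times S'}^2=\mathbb E[1_S(x)1_{S'}(z)(x^\top Ez)^2].$$
Write also $C_S=\mathbb E[1_Sxx^\top]$ and $C_{S'}=\mathbb E[1_{S'}zz^\top]$.

Let $R$ be a positive semidefinite (PSD) matrix that a client computes from its example, and let $\bar R$ be its average over one round. For a fixed PSD matrix $S_0$ and $\chi\in(0,1]$, define
$$\mathrm{Est}_\chi(R,S_0)=(\bar R+S_0)/(1-\chi/3).$$

**Algorithm.** Start with $\hat M=0$, $A=\mathbb R^d$, $B=\mathbb R^k$ and the subspace $\mathcal H=\{0\}\subseteq\mathbb R^k$. In epoch $t=0,\dots,T-1$, let $\psi$ be the residual $(y-x^\top\hat Mz)/\delta_t$ clipped to $[-2\sqrt K,2\sqrt K]$.

*Step 1 (Whiten).* Let $\Sigma_0$ be the sum of $1_A(x)xx^\top$ over one round, and put $A_0=\{x\in A:xx^\top\preceq L\Sigma_0\}$. For $0\le j<2\ell$, set
$$\Sigma_{j+1}=\mathrm{Est}_1\big(1_{A_j}(x)xx^\top,\ \Sigma_j/4\big),\qquad A_{j+1}=\{x\in A_j:xx^\top\preceq L\Sigma_{j+1}\}.$$
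Put $\Sigma_x=\Sigma_{2\ell}$, $A^{(0)}=A_{2\ell}$ and $\hat x=\Sigma_x^{\dagger/2}x$. Define $\Sigma_z$, $B^{(0)}$ and $\hat z$ in the same way.

*Step 2 (Sift).* For $0\le j<2\ell^2$, set
$$\hat S_j=\mathrm{Est}_{1/\ell}\big(1_{A^{(j)}\times B}\,\psi^2\hat x\hat x^\top,\ uI\big),\qquad Y_j=\hat S_j^{\,\ell}/\operatorname{tr}\hat S_j^{\,\ell},$$
$$A^{(j+1)}=\{x\in A^{(j)}:\hat x^\top Y_j\hat x\le1/\varepsilon_1\}.$$
Call the last set $A_+$. Define $B_+$ symmetrically.

*Step 3 (Descend).* Let $\hat G$ be the average of $1_{A_+\times B_+}\psi\,\hat x\hat z^\top$ over one round. Let $\Pi$ be the orthogonal projector onto $\Sigma_z^{1/2}\mathcal H$, and put
$$\hat X=\hat G\Pi+[\hat G(I-\Pi)]_r,\qquad \mathcal H_+=\mathcal H+\Sigma_z^{\dagger/2}\,\mathrm{row}\big([\hat G(I-\Pi)]_r\big).$$
The rows of $\hat X$ lie in $\Sigma_z^{1/2}\mathcal H_+$. Hence we can solve $\Delta\Sigma_z^{1/2}=\Sigma_x^{\dagger/2}\hat X$ for a matrix $\Delta$ with rows in $\mathcal H_+$. Replace $(\hat M,A,B,\mathcal H)$ by $(\hat M+\delta_t\Delta/\kappa,\,A_+,B_+,\mathcal H_+)$.

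On $A_+\times B_+$ we have $x=\Sigma_x^{1/2}\hat x$ and $z=\Sigma_z^{1/2}\hat z$, so $x^\top\Delta z=\hat x^\top\hat X\hat z$ there. Running time is counted in real arithmetic operations and singular value decompositions of matrices of size at most $n\times n$.

### C.2 Proof Sketch

The error can be enormous on a product of two small sets without ever being observed. We therefore keep *good sets* $A^\circ\subseteq A$ and $B^\circ\subseteq B$, known only to the analysis. We control the error whenever at least one of $x,z$ is good.

An input with large average error cannot be recognized from one label. However, its average squared error is a quadratic form in $\hat x$ with bounded trace. Bounding the operator norm of the residual-weighted covariance therefore bounds the total error of all such inputs (Lemma C.7).

The error matrix may still have a huge norm in whitened coordinates. Lemma C.8 replaces it by a matrix of bounded norm that approximates it on the good sets. The rows of this matrix lie in $\mathcal H+\mathrm{row}(M_*)$. A descent step thus needs only $r$ new directions, so the rank grows additively over the epochs.

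### C.3 Formal Theorem Statement and Proof

**Theorem C.1 (Formal).** *Suppose Assumptions 2.1 and 2.2 hold and $(\mathbb E\varphi^2)^{1/2}\le10^{-6}\delta/\kappa^2$. FedSift uses at most $7\ell^2T=O(\kappa^4\ell^3)$ rounds and*
$$N=O\big(\kappa^{43}\ell^{16}\,r^2(d+k)(1+\sigma^2/\delta^2)/\varepsilon^2\big)$$
*examples, and runs in time $\mathrm{poly}(N)$. With probability at least $1-p$, its final state satisfies $\mathrm{rank}(\hat M)\le rT$ and $P(A),Q(B)\ge1-\varepsilon$, and there are sets $A^\circ\subseteq A$ and $B^\circ\subseteq B$ with*
$$P(A\setminus A^\circ),\ Q(B\setminus B^\circ)\le\varepsilon/r,\qquad \|\hat M-M_*\|_{A\times B^\circ},\ \|\hat M-M_*\|_{A^\circ\times B}\le\delta .$$

Theorem 3.1 follows by taking $\mathcal G=(A\times B^\circ)\cup(A^\circ\times B)$.

Every probability statement about a round is conditional on the earlier rounds. We use the matrix Bernstein inequality [19, Corollary 6.2.1]. Suppose a $d_1\times d_2$ random matrix has $\|R\|\le\lambda$ and $\|\mathbb ERR^\top\|,\|\mathbb ER^\top R\|\le s^2$. Then the average of $b$ independent copies satisfies
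$$\Pr(\|\bar R-\mathbb ER\|\ge h)\le(d_1+d_2)\exp\Big(-\frac{bh^2/2}{s^2+2\lambda h/3}\Big). \tag{2}$$

**Lemma C.2 (Estimation).** *Each call to $\mathrm{Est}$ satisfies, with probability at least $1-2^{-\ell}$,*
$$\mathbb ER+S_0\preceq\mathrm{Est}_\chi(R,S_0)\preceq(1+\chi)(\mathbb ER+S_0).$$

*Proof.* We have $R\preceq\lambda S_0$, with $\lambda=4L$ in Step 1 and $\lambda=4KL/u$ in Step 2. In both cases $b\ge C_0\lambda\ell/(4\chi^2)$. After conjugation by $(\mathbb ER+S_0)^{\dagger/2}$, the matrix $R$ has norm at most $\lambda$ and second moment at most $\lambda I$. Apply (2) with $h=\chi/3$, and use $(1+\chi/3)/(1-\chi/3)\le1+\chi$. ∎

From now on we assume that these calls succeed.

**Lemma C.3 (Whitening).** *Outside a further event of probability $2\cdot2^{-\ell}$, Step 1 removes $P$-mass at most $(2\ell+1)\varepsilon_1$, and*
$$\|\hat x\|^2\le L\ \text{ on }A^{(0)},\qquad \mathbb E[1_{A^{(0)}}\hat x\hat x^\top]\preceq I,\qquad \Sigma_x\preceq5C_A .$$
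*The same holds for $z$.*

*Proof.* Take $m+1$ independent copies $x_i$ of $1_A(x)x$, where $m=\lceil4L\rceil$, and let $\Gamma=\sum_ix_ix_i^\top$. The numbers $x_i^\top\Gamma^\dagger x_i$ sum to at most $n$. By symmetry, the last exceeds $1/2$ with probability at most $\varepsilon_1/2$. When it does not, $x_{m+1}x_{m+1}^\top\preceq\sum_{i\le m}x_ix_i^\top$.

By Markov's inequality, with probability at least $1/2$, the sum of $m$ terms dominates $xx^\top$ on all of $A$ except a set of mass $\varepsilon_1$. The sum $\Sigma_0$ contains $\ell$ independent such groups. So $P(A\setminus A_0)\le\varepsilon_1$ with probability at least $1-2^{-\ell}$.

All the $\Sigma_j$ have the same range, and $C_{A_j}\preceq\Sigma_{j+1}$. This gives the covariance bound. It also gives
$$P(A_j\setminus A_{j+1})\le\operatorname{tr}(\Sigma_{j+1}^\dagger C_{A_j})/L\le\varepsilon_1 .$$
The bound on $\|\hat x\|$ holds by construction.

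Finally, $\mathbb E\operatorname{tr}(C_A^\dagger\Sigma_0)\le bn\le2^\ell$, and the range of $\Sigma_0$ lies in that of $C_A$ almost surely. So $\Sigma_0\preceq4^\ell C_A$ with probability at least $1-2^{-\ell}$. Iterating $\Sigma_{j+1}\preceq2C_A+\Sigma_j/2$ gives $\Sigma_{2\ell}\preceq4C_A+4^{-\ell}\Sigma_0\preceq5C_A$. ∎

**Definition C.4 (Invariant).** The state satisfies $\mathcal I_t$ if there are sets $A^\circ\subseteq A$ and $B^\circ\subseteq B$ for which the following hold, with $E=(M_*-\hat M)/\delta_t$.

1. $\mathrm{row}(\hat M)\subseteq\mathcal H$ and $\dim\mathcal H\le rt$.
2. $P(A),Q(B)\ge1-t\varepsilon/T$, and $P(A\setminus A^\circ),Q(B\setminus B^\circ)\le t\beta$.
3. $\|E\|_{A^\circ\times B^\circ}\le1$, and $\|E\|_{A\times B^\circ},\|E\|_{A^\circ\times B}\le2$.

In the remaining lemmas we fix $t<T$ and assume $\mathcal I_t$ and the conclusions of Lemma C.3. Then $\mathrm{rank}(E)\le\rho$ and $\delta_t>\delta/2$. Put
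$$f=x^\top Ez,\qquad \bar\psi=\mathbb E[\psi\mid x,z],\qquad \iota=v/\sqrt K+|\varphi|/\delta_t .$$
By (1) and the hypothesis on $\varphi$, we have $(\mathbb E\iota^2)^{1/2}\le\eta/4$.

**Lemma C.5 (Clipping).** *We have $\mathbb E[1_{A\times B}\psi^2]\le20v$. Pointwise,*
$$\min\{|f|-\iota,\ \sqrt K/2\}\le|\bar\psi|\le|f|+\iota,\qquad |\bar\psi-f|\le\iota+|f|\,1_{|f|>\sqrt K}.$$

*Proof.* Fix $(x,z)$ and let $\xi'=\xi/\delta_t$, which has mean zero and variance at most $v$. Let $F(m)$ be the mean of the clipped value of $m+\xi'$. Then $F$ is nondecreasing and 1-Lipschitz, and $\bar\psi=F(f+\varphi/\delta_t)$.

For $|m|\le\sqrt K$,
$$|F(m)-m|\le\mathbb E(|\xi'|-\sqrt K)_+\le v/\sqrt K .$$
For $m>\sqrt K$ it follows that $\sqrt K-v/\sqrt K\le F(m)\le m+v/\sqrt K$. The case $m<-\sqrt K$ is symmetric. These bounds imply the pointwise claims.

On $(A\times B^\circ)\cup(A^\circ\times B)$, use $\mathbb E[\psi^2\mid x,z]\le2f^2+2\iota^2+v$. The rest of $A\times B$ has probability at most $\kappa(T\beta)^2$, and $\psi^2\le4K$ there. By (1), the total is at most $16+\eta^2/8+v+\eta^2/2\le20v$. ∎

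**Lemma C.6 (Sifting).** *Step 2 removes mass at most $2\ell^2\varepsilon_1$ on each side, and*
$$\mathbb E[1_{A_+\times B}\,\psi^2\hat x\hat x^\top]\preceq\theta I,\qquad \mathbb E[1_{A\times B_+}\psi^2\hat z\hat z^\top]\preceq\theta I .$$

*Proof.* Since $\mathbb E[1_{A^{(j)}}\hat x^\top Y_j\hat x]\le\operatorname{tr}Y_j=1$, each round removes mass at most $\varepsilon_1$.

Let $S_j=\mathbb E[1_{A^{(j)}\times B}\psi^2\hat x\hat x^\top]+uI$ and $\Phi_j=\operatorname{tr}S_j^{\ell+1}$. Then
$$S_{j+1}\preceq S_j\preceq\hat S_j\preceq(1+1/\ell)S_j .$$
The definition of $A^{(j+1)}$ and Lemma C.5 give $\langle Y_j,S_{j+1}\rangle\le20v/\varepsilon_1+u=2u$.

If $q$ is a unit eigenvector of $S_{j+1}$ with eigenvalue $\lambda$, Jensen's inequality gives $q^\top\hat S_j^{\,\ell}q\ge(q^\top\hat S_jq)^\ell\ge\lambda^\ell$. Hence
$$\Phi_{j+1}\le\operatorname{tr}(\hat S_j^{\,\ell}S_{j+1})\le2u\operatorname{tr}\hat S_j^{\,\ell}\le2eu\operatorname{tr}S_j^\ell\le11u\,\Phi_j^{\ell/(\ell+1)} .$$
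The last step uses Hölder's inequality and $n^{1/(\ell+1)}\le2$.

Thus $\Phi_j$ never increases, and it at least halves whenever $\Phi_j\ge\theta^{\ell+1}$. Initially $\Phi_0\le n(4K+u)^{\ell+1}\le2^{2\ell^2}u^{\ell+1}$. After $2\ell^2$ rounds, $\Phi_j\le\theta^{\ell+1}$ and so $\|S_j\|\le\theta$. The argument for $z$ is the same. ∎

**Lemma C.7 (The clipped residual represents the error).** *There are sets $A_+^\circ\subseteq A_+\cap A^\circ$ and $B_+^\circ\subseteq B_+\cap B^\circ$, with $P(A_+\setminus A_+^\circ),\,Q(B_+\setminus B_+^\circ)\le(t+1)\beta$, such that*
$$\|E\|_{(A_+\setminus A_+^\circ)\times B_+^\circ}\le\eta,\qquad \|E\|_{A_+^\circ\times(B_+\setminus B_+^\circ)}\le\eta. \tag{3}$$
*Moreover, with $f^\circ=1_{A_+^\circ\times B_+^\circ}f$,*
$$\mathbb E[1_{A_+\times B_+}(\bar\psi-f^\circ)^2]\le4\eta^2. \tag{4}$$

*Proof.* **New good sets.** Let $\alpha(x)^2=x^\top EC_{B^\circ}E^\top x$. Choose a basis $w_1,w_2,\dots$ of $\mathrm{row}(E)$ that is orthogonal for the form $C_{B^\circ}$ and has $w_j^\top C_{B^\circ}w_j\in\{0,1\}$. Call $w_j$ null if this value is $0$.

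Let $B'$ consist of those $z\in B^\circ$ that are orthogonal to the null basis vectors and satisfy $\sum_j(w_j^\top z)^2\le\rho/\beta$. The first condition holds almost everywhere on $B^\circ$. Markov's inequality therefore gives $Q(B^\circ\setminus B')\le\beta$. By Cauchy–Schwarz,
$$f^2\le(\rho/\beta)\,\alpha(x)^2=K\alpha(x)^2/a\qquad\text{for all }x\text{ and all }z\in B'. \tag{5}$$
Define $A'\subseteq A^\circ$ symmetrically. Put $A_+^\circ=A'\cap A_+$ and $B_+^\circ=B'\cap B_+$. The mass bounds follow from $\mathcal I_t$.

**Heavy inputs.** Let $D=\{x\in A_+:\alpha(x)^2>a\}$. On $D\times B_+^\circ$, (5) implies $f^2\le(\alpha^2/a)\min\{f^2,K\}$. If $|f|\ge2\iota$, Lemma C.5 gives $\min\{f^2,K\}\le4\bar\psi^2$. Otherwise $f^2\le4\iota^2$. Hence, on this set,
$$f^2\le4\iota^2+4\alpha^2\bar\psi^2/a .$$

On $A_+$ we have $\alpha^2=\hat x^\top\Gamma\hat x$, where $\Gamma=\Sigma_x^{1/2}EC_{B^\circ}E^\top\Sigma_x^{1/2}$ is PSD. By Lemma C.3 and Assumption 2.2,
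$$\operatorname{tr}\Gamma\le5\operatorname{tr}(C_AEC_{B^\circ}E^\top)\le5\kappa\|E\|_{A\times B^\circ}^2\le20\kappa .$$
Since $\bar\psi^2\le\mathbb E[\psi^2\mid x,z]$, Lemma C.6 yields
$$\|E\|_{D\times B_+^\circ}^2\le\eta^2/4+80\kappa\theta/a=\eta^2/2. \tag{6}$$

**Proof of (3).** The inputs in $A_+\setminus(A_+^\circ\cup D)$ have mass at most $T\beta$ and satisfy $\alpha^2\le a$. They contribute at most $\kappa aT\beta\le\eta^2/2$ to the squared norm. Adding (6) proves the first inequality. The second is symmetric.

**Proof of (4).** We bound $|\bar\psi-f^\circ|$ on each part of $A_+\times B_+$.

- On $A_+^\circ\times B_+^\circ$ it is at most $\iota+|f|1_D$, by Lemma C.5 and (5).
- On the two rectangles in (3) it is at most $\iota+|f|$.
- On the remaining rectangle, which has probability at most $\kappa(T\beta)^2$, it is at most $2\sqrt K$.

By (6), (3) and (1), its $L^2$ norm is at most $\eta/4+(\eta^2/2+2\eta^2+\eta^2/2)^{1/2}\le2\eta$. ∎

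**Lemma C.8 (A descent direction of bounded norm).** *There is a matrix $X$ with*
$$\|X\|_F\le\Lambda:=80\kappa^{3/2},\qquad \mathrm{rank}(X)\le\rho,\qquad \mathrm{rank}(X(I-\Pi))\le r,$$
*and $\mathbb E[1_{A_+^\circ\times B_+^\circ}(f-\hat x^\top X\hat z)^2]\le1/16$.*

*Proof.* Since $0\preceq C_{B^\circ}\preceq C_B$, the space $\mathrm{row}(E)$ has a basis that is orthogonal for both forms. Let $\tau=1/(8\kappa)$. Let $J$ be the projection of $\mathrm{row}(E)$ that keeps the basis vectors $w$ with $w^\top C_{B^\circ}w>\tau^2w^\top C_Bw$ and sends the others to zero. For all $w\in\mathrm{row}(E)$,
$$(Jw)^\top C_B(Jw)\le\tau^{-2}\,w^\top C_{B^\circ}w,\qquad (w-Jw)^\top C_{B^\circ}(w-Jw)\le\tau^2\,w^\top C_Bw .$$

Define $E'$ by $E'^\top x=JE^\top x$. Take $w=E^\top x$, and integrate the first inequality over $A$ and the second over $A^\circ$. Assumption 2.2 and $\mathcal I_t$ give
$$\operatorname{tr}(C_AE'C_BE'^\top)\le4\kappa/\tau^2=256\kappa^3,\qquad \|E-E'\|_{A^\circ\times B^\circ}^2\le4\kappa^2\tau^2=1/16 .$$

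Put $X=\Sigma_x^{1/2}E'\Sigma_z^{1/2}$. Then $\hat x^\top X\hat z=x^\top E'z$ on $A_+\times B_+$. Lemma C.3 gives $\|X\|_F^2\le25\cdot256\kappa^3=\Lambda^2$. Finally, $\mathrm{row}(X)\subseteq\Sigma_z^{1/2}(\mathcal H+\mathrm{row}(M_*))$, which gives both rank bounds. ∎

**Lemma C.9 (One epoch).** *With probability at least $1-2^{-\ell}$ over Step 3, the new state satisfies $\mathcal I_{t+1}$.*

*Proof.* Condition 1 holds by construction. Each side loses mass at most $(2\ell+1+2\ell^2)\varepsilon_1\le\varepsilon/T$, so condition 2 holds with the good sets of Lemma C.7. It remains to prove condition 3.

**Accuracy of the gradient.** The summands of $\hat G$ have norm at most $2\sqrt KL$. By Lemma C.6, both of their second moments have norm at most $L\theta$. Since $K\ge a^2\rho^2$ and $a\ge\theta/\eta^2\ge u$,
$$b\ge C_0\ell\max\big\{\rho L\theta/\eta^2,\ \sqrt{\rho K}\,L/\eta\big\}.$$
So (2) gives $\|\hat G-\mathbb E\hat G\|\le\eta/\sqrt\rho$ with probability at least $1-2^{-\ell}$.

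By Lemma C.3 and Assumption 2.2, every matrix $W$ satisfies
$$\mathbb E[1_{A_+\times B_+}(\hat x^\top W\hat z)^2]\le\kappa\|W\|_F^2. \tag{7}$$
Let $G^\circ=\mathbb E[f^\circ\hat x\hat z^\top]$ and $\zeta=3\sqrt\kappa\,\eta$. Note that $\zeta\le1/(32\Lambda)$. Combining the sampling bound with (4) and (7) gives
$$|\langle\hat G-G^\circ,W\rangle|\le\zeta\|W\|_F\qquad\text{whenever }\mathrm{rank}(W)\le\rho. \tag{8}$$

**Size of the step.** Let $g=\|\hat X\|_F$ and $\mathcal E=\|E\|_{A_+^\circ\times B_+^\circ}\le1$. We have $\langle\hat G,\hat X\rangle=g^2$ and $\mathrm{rank}(\hat X)\le\rho$. By (7) and (8), $g\le\sqrt\kappa+\zeta$.

Let $X$ be the matrix of Lemma C.8. Since $X(I-\Pi)$ has rank at most $r$,
$$\langle\hat G,X\rangle\le\|\hat G\Pi\|_F\|X\Pi\|_F+\|[\hat G(I-\Pi)]_r\|_F\|X(I-\Pi)\|_F\le g\Lambda .$$
Lemma C.8 and Cauchy–Schwarz also give $\langle G^\circ,X\rangle\ge\mathcal E^2-\mathcal E/4$. If $\mathcal E\ge1/2$, then (8) yields $(g+\zeta)\Lambda\ge1/8$, and so $g\ge3/(32\Lambda)$.

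**Contraction.** The new error, in units of $\delta_t$, is $E_+=E-\Delta/\kappa$. Expanding the square and using (7) and (8),
$$\|E_+\|_{A_+^\circ\times B_+^\circ}^2\le\mathcal E^2-\frac2\kappa(g^2-\zeta g)+\frac{g^2}\kappa=\mathcal E^2-\frac{g(g-2\zeta)}\kappa .$$
If $\mathcal E\ge1/2$, this is at most $1-3/(1024\kappa\Lambda^2)\le1-2\omega$. If $\mathcal E<1/2$, it is at most $1/4+\zeta^2$. In both cases it is at most $e^{-2\omega}$.

On each rectangle in (3), the norm of $E_+$ is at most $\eta+g/\sqrt\kappa\le1.01$. Hence $\|E_+\|_{A_+\times B_+^\circ}$ and $\|E_+\|_{A_+^\circ\times B_+}$ are at most $1.5\le2e^{-\omega}$. Since $\delta_{t+1}=e^{-\omega}\delta_t$, condition 3 holds. ∎

*Proof of Theorem C.1.* The initial state satisfies $\mathcal I_0$ with $A^\circ=\mathbb R^d$ and $B^\circ=\mathbb R^k$. Each epoch has at most $7\ell^2$ rounds, and each round fails with probability at most $2\cdot2^{-\ell}$. By induction and a union bound, $\mathcal I_T$ holds with probability at least $1-p$. Since $2\delta_T\le\delta$ and $T\beta\le\varepsilon/r$, this gives the stated guarantees.

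For the sample size, Table 1 gives $a=O(\kappa^5\ell^2Tv/\varepsilon)$ and $K=O(\kappa^{15}\ell^4T^6r^2v^2/\varepsilon^2)$. Also $L/u=n/(20v)$. Thus
$$N\le7\ell^2Tb=O(\kappa^{15}\ell^9T^7r^2nv/\varepsilon^2),$$
and $T=O(\kappa^4\ell)$ gives the claim. Each round adds at most one matrix inequality to the description of an active set, so all steps take polynomial time. ∎

### C.4 Proof of Corollary 3.3

Put $c=\gamma\nu^2/2$. If $w$ is $(\gamma,\nu)$-spread and an event $S$ has probability at least $1-\gamma/2$, then Definition 3.2 gives
$$\mathbb E[1_Sww^\top]\succeq c\,\mathbb E[ww^\top]. \tag{9}$$
Run FedSift with $\varepsilon=\gamma/4$ and an accuracy $\delta'$ chosen below. Then $A$ and $B^\circ$ both have probability at least $1-\gamma/2$. Let $E=M_*-\hat M$.

**(a)** Apply (9) on both sides and use Assumption 2.2:
$$\mathbb E(x^\top Ez)^2\le\kappa c^{-2}\operatorname{tr}(C_AEC_{B^\circ}E^\top)\le(\kappa\delta'/c)^2 .$$
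Take $\delta'=c\delta/\kappa$.

**(b)** Here we may take $\kappa=1$. Write $\|w\|_Q^2=\mathbb E(w^\top z)^2$ and $m_i=M_*^\top e_i$. Let $w_i$ be a nearest point to $m_i$ in $\mathcal H$ for this seminorm. Since $\hat M^\top e_i\in\mathcal H$, applying (9) to $z$ gives
$$\frac1d\sum_{i:\,e_i\in A}\|m_i-w_i\|_Q^2\le\delta'^2/c .$$
The summand is a fixed PSD quadratic form in $U^\top e_i$. Applying (9) to $U^\top x$ therefore gives
$$\frac1d\sum_{i=1}^d\|m_i-w_i\|_Q^2\le\delta'^2/c^2 .$$

Run one more round with $2dm$ clients, where $m=\lceil C(\rho+\log(d/p))/\gamma^2\rceil$. For each item $i$, compute a least squares fit $\hat w_i\in\mathcal H$ to its ratings. This requires only sums of client messages. By a Chernoff bound, every item has at least $m$ ratings with probability at least $1-p$. Let $\|\cdot\|_i$ be the empirical version of $\|\cdot\|_Q$ on the ratings of item $i$.

The sets $\{z:|w^\top z|\ge s\}$, for $w\in\mathcal H$ and $s\ge0$, form a class of VC dimension $O(\rho)$. We use the VC inequality ([20, Theorem 8.3.23] together with bounded differences). For a class of VC dimension $D$ and at least $m$ samples, it states that with probability $1-p'$ all empirical frequencies are within $C\sqrt{(D+\log(1/p'))/m}$ of their probabilities.

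Take $p'=p/d$. With probability at least $1-p$, the deviations are at most $\gamma/2$ for every item. Then $\|w\|_i^2\ge c\|w\|_Q^2$ for all $i$ and all $w\in\mathcal H$.

Least squares is a projection, so $\|\hat w_i-w_i\|_i\le\|m_i-w_i\|_i$. By Markov's inequality, with probability at least $1-p$,
$$\frac1d\sum_i\|m_i-w_i\|_i^2\le\frac{\delta'^2}{pc^2}.$$
By Pythagoras, the matrix with rows $\hat w_i$ has mean squared error
$$\frac1d\sum_i\big(\|m_i-w_i\|_Q^2+\|\hat w_i-w_i\|_Q^2\big)\le\frac{2\delta'^2}{pc^3}.$$
Take $\delta'=\delta\sqrt{pc^3/2}$.

In both cases $\sigma=0$, so $\delta'$ enters the sample size only through $\ell$. ∎
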